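# KEEP THE ORDER, PAY A SQUARE ROOT: POINTWISE CONDITIONAL COVERAGE FROM ANY SIMULATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simulator and a few real labels give conditional coverage if errors factor into a scale and a common shape, and if reality differs from the simulator by one constant. We remove both requirements. The simulator is arbitrary, and real scores are an unknown, noisy, order-preserving transformation of simulated ones. We construct prediction sets that, with high probability and at any sample size, have coverage $1-\alpha$ at every covariate value. We then determine the price of this guarantee. For every simulator, $\widetilde O(1/(\delta\epsilon^3))$ real labels suffice to match the conditional oracle of level $\sqrt{1-\alpha}+\epsilon$ up to an overshoot probability $\delta$. This count is optimal up to logarithms when $\delta\le\epsilon$. At any level below $\sqrt{1-\alpha}$, no number of labels suffices for all simulators. The critical level drops to $1-\alpha$ for noiseless transformations, and no level is attainable once order preservation is dropped. The proof rests on an extremal inequality for pairs of monotone functions and its stability.

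## 1 INTRODUCTION

Conformal prediction covers on average over the covariates. Users usually want coverage at the covariate value in front of them. Without assumptions this forces uninformative sets (Vovk, 2012; Lei & Wasserman, 2014), and asking only for coverage on all large subgroups helps little (Barber et al., 2021a).

A simulator is a natural source of the missing structure. The SUIT framework (Anonymous, 2027) learns a conditional scale in simulation and calibrates one scalar on real data. It obtains approximate pointwise coverage from a number of labels that does not depend on the dimension. However, the normalized score must have the same law at every covariate value, up to an error term that labels do not reduce. This excludes simulators whose error *shape* varies with the input. It also excludes many simple gaps: adding independent measurement noise to a heteroscedastic simulator generally destroys the factorization.

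We ask how much of the dimension-free phenomenon survives when the only thing known about the gap is that it preserves order, so that a larger simulated score makes the real score stochastically larger. This class is infinite-dimensional, and its members are usually not identifiable. Nevertheless the phenomenon survives, at the cost of roughly halving $\alpha$. Our contributions are as follows.

(i) **Pointwise coverage from an arbitrary simulator** (Section 3, Theorem 1). ROOT (Ruling Out Order-preserving Transformations) covers at all covariate values simultaneously, under any covariate shift.

(ii) **A square-root law** (Theorems 2–3). ROOT matches the conditional oracle at every level above $\sqrt{1-\alpha}$, at a rate that depends on neither the simulator nor the covariate space.

(iii) **Matching lower bounds** (Theorem 4, Corollary 1). No method does this at a lower level. The label count is optimal up to logarithms when $\delta\le\epsilon$.

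(iv) **The source of the price** (Propositions 1–2). The square root is due to noise in the gap. Without noise there is no price, and without monotonicity no level is attainable.

## 2 PROBLEM SETUP AND RELATED WORK

### 2.1 Problem Setup

Let $X$ take values in an arbitrary measurable space $\mathcal X$, and let $V=V(X,Y)$ be a fixed real-valued score. A threshold $\hat s(x)\in(-\infty,\infty]$ defines the prediction set $\{y:V(x,y)\le\hat s(x)\}$. The score $|y-h(x)|/q(x)$ gives intervals, and signed residuals give one-sided bounds.

Given $X=x$, the score has a known law $P_x$ in the simulator and an unknown cdf $F_x$ in reality. We observe $n$ i.i.d. real pairs $(X_i,V_i)$, which are not paired with simulator runs. Write $P\phi=\int\phi\,dP$. Throughout, $0<\alpha\le1/2$, $\gamma=1-\alpha$, and $0<\beta\le1/3$.

A **monotone gap** is a Markov kernel $K$ on $\mathbb R$ such that, for every $t$, the function $\phi_t(s)=K(s,(-\infty,t])$ belongs to

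$$\mathcal M=\{\phi:\mathbb R\to[0,1]\ \text{nonincreasing}\}.$$

These are the stochastically monotone kernels of Daley (1968).

**Assumption 1 (monotone gap).** For some monotone gap and a known $\zeta\ge0$, we have $|F_x(t)-P_x\phi_t|\le\zeta$ for all $x$ and $t$.

When $\zeta=0$, this says that $V$ is distributed as $g(S,U)$. Here $S\sim P_x$, the noise $U$ is independent of $(X,S)$, and $g$ is unknown and nondecreasing in its first argument. Examples include rescaling, nonlinear distortion, additive noise of any law, rounding, censoring, replacement by outliers, and all compositions and mixtures of these.

The tolerance $\zeta$ absorbs Kolmogorov error in $P_x$ and mild dependence of the gap on $x$. SUIT's model, with shape density $f_Z$ and log scale-ratio $\lambda(x)$, satisfies Assumption 1 with $g(s)=e^{\bar\lambda}s$ and $\zeta=\sup_z zf_Z(z)\cdot\sup_x|\lambda(x)-\bar\lambda|$.

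A method is **valid** if, whenever Assumption 1 holds,

$$\Pr\big(F_x(\hat s(x))\ge1-\alpha\ \text{ for all }x\in\mathcal X\big)\ge1-\beta. \tag{1}$$

We compare it with the conditional oracle $s_\ell(x)=\inf\{t:F_x(t)\ge\ell\}$. For a fresh covariate $X$, the **overshoot** at level $\ell$ is

$$\Delta_\ell=\sup_t\ \Pr\big(s_\ell(X)\le t<\hat s(X)\big). \tag{2}$$

This does not depend on the units of the score. If scores lie in $[0,B]$ and $\hat s$ is clipped at $B$, integration over $t$ gives $\mathbb E(\hat s(X)-s_\ell(X))_+\le B\Delta_\ell$.

The **label complexity** $n^*(\ell,\delta)$ is the least $n$ for which some valid method has $\Delta_\ell\le\delta$ for every simulator, covariate law and monotone gap, with $\zeta=0$. Methods may be randomized and may depend on the simulator.

### 2.2 Related Work

**Conditional coverage.** Distribution-free guarantees are available for restricted families of groups or shifts, at a cost that grows with their dimension (Barber et al., 2021a; Gibbs et al., 2023). Pointwise guarantees follow when the score is pivotal (Laplante, 2026), which is also the mechanism behind SUIT. Our scores need not be pivotal in either environment.

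**Simulator-assisted calibration.** Cabezas et al. (2025) calibrate locally inside the simulator. Bashari et al. (2025) align real and synthetic scores to obtain marginal guarantees. SUIT is the closest predecessor and the source of our question.

**Order restrictions.** Isotonic distributional regression (Mösching & Dümbgen, 2020; Henzi et al., 2021) and isotonic confidence bands (Dimitriadis et al., 2023) borrow strength between comparable covariates. Their totally ordered case is our case $P_x=\delta_x$, for which they give sharper rates than our general bound. For a general simulator, no two of the laws $P_x$ need be comparable.

**Borrowed tools.** Predicting only when all surviving hypotheses agree comes from selective classification (El-Yaniv & Wiener, 2010). The stars of Section 4.2 are a one-sided variant of those of Hanneke & Yang (2015) and Foster et al. (2021). Our comparison sets follow Yatracos (1985). Counting exceptional points by exchangeability follows the jackknife+ (Barber et al., 2021b), where a factor of two in $\alpha$ appears for marginal coverage. Inequality (6) is in the spirit of bounds for nontransitive dice (Usiskin, 1964). To our knowledge, the star bound and the critical level $\sqrt{1-\alpha}$ are new.

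Table 1: Oracle levels that valid methods can match uniformly over simulators.

| Gap | Critical level | Result |
|---|---|---|
| Monotone, noiseless | $1-\alpha$ | Proposition 1 |
| Monotone, noisy | $\sqrt{1-\alpha}$ | Theorems 2 and 4 |
| Unimodal, even noiseless | none | Proposition 2 |

## 3 ROOT: RULING OUT ORDER-PRESERVING TRANSFORMATIONS

### 3.1 Core representation

For a fixed threshold $t$, the indicator $\mathbf 1\{V_i\le t\}$ has conditional mean within $\zeta$ of $P_{X_i}\phi_t$. This is linear in one unknown monotone function of a real variable. ROOT keeps every function that fits the data, and accepts $t$ at $x$ only if all of them predict enough coverage there.

### 3.2 Three-step procedure

**Step I: Build tests from the simulator.** A *half-line* is a downward-closed subset of $\mathbb R$, possibly $\emptyset$ or $\mathbb R$. For an integer $m\ge1$, let

$$\mathcal C_m=\Big\{\big(\lfloor mP_{X_i}(H)\rfloor/m\big)_{i\le n}: H\text{ a half-line}\Big\}.$$

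Let $\mathcal N_m$ consist of all averages of $m$ elements of $\mathcal C_m$, with repetition allowed. The test families are $\Psi_0=\mathcal C_n$ and

$$\Psi_m=\Big\{\big(\mathbf 1\{g_i-g_i'\ge10/m\}\big)_{i\le n}:g,g'\in\mathcal N_m\Big\},\qquad 1\le m\le n.$$

For $0\le m\le n$, set $r_m=4+\sqrt{\tfrac12\log\big(n(n+1)|\Psi_m|/\beta\big)}$.

**Step II: Rule out gaps.** Let $\mathcal V_t$ be the set of $\phi\in\mathcal M$ such that, for all $0\le m\le n$ and $\psi\in\Psi_m$,

$$\Big|\sum_{i=1}^n\psi_i\big(\mathbf 1\{V_i\le t\}-P_{X_i}\phi\big)\Big|\le r_m\|\psi\|_2+\zeta\|\psi\|_1. \tag{3}$$

**Step III: Deploy.** With $\inf\emptyset=\infty$, output

$$\hat s(x)=\inf\big\{t:\ \mathcal V_t\ne\emptyset\ \text{ and }\ P_x\phi\ge\gamma+\zeta\ \text{ for all }\phi\in\mathcal V_t\big\}. \tag{4}$$

A finite output is one of the calibration scores. An empty $\mathcal V_t$ refutes Assumption 1, with false-alarm probability at most $\beta/n$.

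The variant **ROOT-LP** uses only $\Psi_0$. If each $P_x$ is represented by $k$ points, it solves at most $n$ linear programs per query, each with at most $(n+1)k$ variables and $O(n^2+nk)$ constraints. The guarantee for ROOT at accuracy $\epsilon$ needs only one family, of size $n^{O(1/\epsilon)}$.

## 4 THEORY: WHY THE PRICE IS A SQUARE ROOT

We first state the guarantees, then the extremal result behind them, and then the lower bounds. Complete proofs are in the appendices.

### 4.1 Pointwise coverage at a dimension-free cost

**Theorem 1 (Validity).** *Under Assumption 1, ROOT and ROOT-LP satisfy (1) for every $n$. The failure probability is at most $\beta/n$, even conditionally on $X_1,\dots,X_n$.*

**Theorem 2 (Square-root law).** *Let $0<\epsilon\le1-\sqrt\gamma$, and let Assumption 1 hold with $\zeta\le\epsilon/15$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every simulator and covariate law ROOT satisfies*

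$$\boxed{\ \Delta_{\sqrt{1-\alpha}+\epsilon}\ \le\ C_\alpha\,\frac{\log(2/\epsilon)\,\log(n/\beta)}{n\,\epsilon^3}\ } \tag{5}$$

*For ROOT-LP, the same overshoot is at most $C_\alpha\,\epsilon^{-2}\log(2/\epsilon)\big(\sqrt{\log(n/\beta)/n}+\zeta\big)$.*

### 4.2 Monotone gaps cannot hide many failures

ROOT overshoots at $x$ when some gap fits the data elsewhere but undercovers at $x$. The question is how many points can have such a gap of their own.

A **$(b,c)$-star of size $N$** consists of laws $P_1,\dots,P_N$ on $\mathbb R$ and functions $\phi_1,\dots,\phi_N\in\mathcal M$ such that

$$P_j\phi_i\ge b\quad(j\ne i),\qquad P_i\phi_i\le c.$$

**Theorem 3 (Star bound).** *Let $I\subset(0,1)$ be compact. For $b\in I$ and $0<\epsilon\le1$, every $(b,b^2-\epsilon)$-star has size at most $C_I\log(2/\epsilon)$. In contrast, $(b,b^2)$-stars of every size exist.*

*Proof sketch.* Let $S_j$ be the quantile function of $P_j$, and put $w_{ij}=\phi_i\circ S_j$. At each $u$, one of $S_i(u)$ and $S_j(u)$ is at least the other, so $\min(w_{ij},w_{ji})\le\max(w_{ii},w_{jj})$. All these functions are nonincreasing with values in $[0,1]$. Chebyshev's integral inequality therefore gives, for $i\ne j$,

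$$b^2\le\int w_{ij}\int w_{ji}\le\int w_{ij}w_{ji}\le\int\min(w_{ij},w_{ji})\le\int w_{ii}+\|w_{ii}-w_{jj}\|_1. \tag{6}$$

Thus the functions $w_{ii}$ are $\epsilon$-separated in $L^1$. This already bounds $N$ independently of the simulator, but only by $e^{O(1/\epsilon)}$. The logarithmic bound comes from a stability analysis of the equality case of (6), where five numbers per function control the problem. See Appendix B.

### 4.3 The level and the label count are optimal

**Theorem 4 (Lower bounds).** *Let $\zeta=0$. The following statements hold even if all $P_x$ have densities and the covariate law is known.*

(a) *If $0<\ell<\sqrt\gamma$ and $\delta<1-\beta$, then $n^*(\ell,\delta)=\infty$.*

(b) *There are $c_\alpha,\epsilon_\alpha>0$ such that $n^*(\sqrt\gamma+\epsilon,\delta)\ge c_\alpha/(\delta\epsilon^3)$ whenever $0<\delta\le\epsilon\le\epsilon_\alpha$.*

Solving (5) for $n$ gives the main conclusion.

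**Corollary 1 (Label complexity).** *Fix $\alpha$ and $\beta$. For $0<\delta\le\epsilon\le\epsilon_\alpha$,*

$$n^*\big(\sqrt{1-\alpha}-\epsilon,\ \delta\big)=\infty,\qquad n^*\big(\sqrt{1-\alpha}+\epsilon,\ \delta\big)=\widetilde\Theta\Big(\frac1{\delta\epsilon^3}\Big).$$

**Takeaway.** To guarantee 95% coverage at every input with a label budget that works for all simulators, one must compete with the conditional oracle of level $\sqrt{0.95}\approx97.47\%$. Any higher level suffices.

### 4.4 Where the price comes from

**Proposition 1 (Cases with no price).** *Let $0<\epsilon\le\alpha$, and let Assumption 1 hold with $\zeta\le\epsilon/15$. Bound (5) holds for $\Delta_{1-\alpha+\epsilon}$, with an absolute constant, in each of the following cases:*

(a) *the gap is a nondecreasing deterministic map, and ROOT restricts $\mathcal M$ to indicators of half-lines;*

(b) *the laws $P_x$ are totally ordered stochastically, as in a multiplicative error model.*

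*In addition:*

(c) *for a fixed covariate law and a fixed simulator whose laws are all atomless, or all supported on one countable set, ROOT has $\Delta_{1-\alpha+\epsilon}\to0$ as $n\to\infty$.*

By Theorem 4(a), the convergence in (c) is not uniform over simulators when $\gamma+\epsilon<\sqrt\gamma$.

**Proposition 2 (Monotonicity cannot be dropped).** *Suppose that validity is required for all deterministic gaps that are nondecreasing and then nonincreasing. For every $n$, every valid method has worst-case overshoot at least $1-\beta$, even at level $\ell=1$.*

## 5 CONCLUSION

Dimension-free conditional coverage does not require the sim-to-real gap to be a scalar. Order preservation suffices, and its exact price is the passage from $1-\alpha$ to $\sqrt{1-\alpha}$.

The results have limits. ROOT needs the simulator's conditional laws up to a known Kolmogorov error. Data can refute Assumption 1 but cannot confirm it. The constant $C_\alpha$ comes from compactness and may be very large, although the procedure does not use it. We have not determined the optimal label count for $\delta>\epsilon$, or whether (5) is attainable in time polynomial in $1/\epsilon$. We report no experiments.

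## A AUXILIARY TOOLS AND PROOF OF THEOREM 1

Let $\mathcal E$ be the event that $\phi_t\in\mathcal V_t$ for every $t$.

**Lemma 1 (The true gap survives).** $\Pr(\mathcal E\mid X_1,\dots,X_n)\ge1-\beta/n$.

*Proof.* Condition on the covariates, which fixes the tests. For a nonzero test $\psi$, let

$$Z_\psi=\sup_t\Big|\sum_i\psi_i\big(\mathbf 1\{V_i\le t\}-F_{X_i}(t)\big)\Big|.$$

By symmetrization, $\mathbb EZ_\psi\le2\,\mathbb E\sup_t|\sum_ie_i\psi_i\mathbf 1\{V_i\le t\}|$, where the $e_i$ are independent signs. Given the scores, these sums are partial sums in sorted order. Doob's $L^2$ inequality therefore gives $\mathbb EZ_\psi\le4\|\psi\|_2$.

Changing $V_i$ changes $Z_\psi$ by at most $\psi_i$. By McDiarmid's inequality,

$$\Pr\big(Z_\psi>r_m\|\psi\|_2\big)\le e^{-2(r_m-4)^2}=\frac{\beta}{n(n+1)|\Psi_m|}.$$

Take a union bound over the $n+1$ families. Replacing $F_{X_i}(t)$ by $P_{X_i}\phi_t$ adds at most $\zeta\|\psi\|_1$. □

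*Proof of Theorem 1.* On $\mathcal E$, every $t$ in the set in (4) satisfies $F_x(t)\ge P_x\phi_t-\zeta\ge\gamma$. Right-continuity passes this to the infimum. If $\hat s(x)=\infty$, the coverage is one. □

**Lemma 2 (Survivors are rarely pessimistic).** *Let $0<\epsilon\le1$ and $\zeta\le\epsilon/15$. On $\mathcal E$, for every $t$ and every $\phi\in\mathcal V_t$,*

$$\#\{i\le n:P_{X_i}\phi<F_{X_i}(t)-\epsilon/2\}\le M.$$

*Here $M=C\epsilon^{-3}\log(n/\beta)$ for ROOT and $M=C\epsilon^{-2}\big(\sqrt{n\log(n/\beta)}+\zeta n\big)$ for ROOT-LP, with $C$ absolute.*

*Proof.* Half-lines are nested, so $\mathcal C_m$ is a chain in $\{0,1/m,\dots,1\}^n$ and $|\mathcal C_m|\le nm+1$. Hence $|\Psi_m|\le(nm+1)^{2m}$ for $m\ge1$, and $r_m^2=O\big((m+1)\log(n/\beta)\big)$ for $0\le m\le n$.

Put $d_i=P_{X_i}(\phi_t-\phi)$. Both functions satisfy (3), so

$$\Big|\sum_i\psi_id_i\Big|\le2r_m\|\psi\|_2+2\zeta\|\psi\|_1\qquad(\psi\in\Psi_m). \tag{7}$$

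*ROOT.* Let $m=\lceil28/\epsilon\rceil\le29/\epsilon$, so that $\zeta\le2/m$. If $m>n$, the claim is trivial.

For any $\varphi\in\mathcal M$, the function $\lfloor m\varphi\rfloor/m$ is the average of the indicators of the $m$ half-lines $\{\varphi\ge l/m\}$. So some $g\in\mathcal N_m$ satisfies $g_i\le P_{X_i}\varphi\le g_i+2/m$ for all $i$. Choose such vectors $g$ for $\phi_t$ and $g'$ for $\phi$, and let $J=\{i:g_i-g_i'\ge10/m\}$.

On $J$ we have $d_i\ge8/m$. Applying (7) to $\mathbf 1_J$ gives $4|J|/m\le2r_m\sqrt{|J|}$, so $|J|\le m^2r_m^2/4$. Off $J$ we have $d_i<12/m$, and therefore $F_{X_i}(t)-P_{X_i}\phi<14/m\le\epsilon/2$.

*ROOT-LP.* Each $\varphi\in\mathcal M$ equals $\int_0^1\mathbf 1\{\varphi>c\}\,dc$, a mixture of indicators of half-lines. Using (7) for $\Psi_0$,

$$\sum_id_i^2\le2\sup_H\Big|\sum_id_iP_{X_i}(H)\Big|\le2\big(2r_0\sqrt n+2\zeta n+1\big),$$

where the final $1$ accounts for rounding. Every index being counted has $d_i>\epsilon/3$, which gives the claim. □

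**Lemma 3 (Stars control overshoot).** *In the setting of Lemma 2, let $\mathcal X_0\subseteq\mathcal X$ be measurable. Suppose that every $(\ell-\epsilon/2,\gamma+\zeta)$-star with laws in $\{P_x:x\in\mathcal X_0\}$ has size at most $N$. Then*

$$\Delta_\ell\le\frac\beta n+\Pr(X\notin\mathcal X_0)+\frac{(2M+1)N}{n+1}.$$

*Proof.* Fix $t$ and let $X_{n+1}=X$. Call an index $i\le n+1$ *exposed* if $X_i\in\mathcal X_0$, $F_{X_i}(t)\ge\ell$, and some $\phi^{(i)}\in\mathcal M$ satisfies

$$P_{X_i}\phi^{(i)}<\gamma+\zeta,\qquad\#\{j\ne i:P_{X_j}\phi^{(i)}<F_{X_j}(t)-\epsilon/2\}\le M.$$

This definition involves only the covariates and treats them symmetrically. Suppose that $\mathcal E$ holds, $X\in\mathcal X_0$, and $s_\ell(X)\le t<\hat s(X)$. Then (4) and Lemma 2 show that $n+1$ is exposed.

Form a graph on the exposed indices by joining each $i$ to the at most $M$ indices counted above. Every subgraph has average degree at most $2M$. Greedy selection therefore gives an independent set containing at least a fraction $1/(2M+1)$ of the vertices.

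An independent set is an $(\ell-\epsilon/2,\gamma+\zeta)$-star. So at most $(2M+1)N$ indices are exposed. By exchangeability, $n+1$ is exposed with probability at most $(2M+1)N/(n+1)$. □

All three lemmas remain true if $\mathcal M$ is replaced throughout by a subclass that contains every $\phi_t$.

## B PROOF OF THEOREM 3

Arbitrarily large $(b,b^2)$-stars are constructed in Appendix D. Here we prove the upper bound. Put

$$a=1-b,\qquad\mu=\min_{b'\in I}\min(b',1-b'),\qquad\kappa=\mu^3/30.$$

Let $S_j$ be the quantile function of $P_j$ on $(0,1)$. Define $w_{ij}=\phi_i\circ S_j$ and $w_i=w_{ii}$. These functions are nonincreasing with values in $[0,1]$. They satisfy $\int w_{ij}\ge b$ for $i\ne j$ and $\int w_i\le b^2-\epsilon$.

**Step 1: an exchange inequality.** For all $u,u'\in(0,1)$,

$$w_{ij}(u')\le w_i(u)\qquad\text{or}\qquad w_{ji}(u)\le w_j(u'). \tag{8}$$

The first alternative holds if $S_j(u')\ge S_i(u)$, and the second holds otherwise. Taking $u=u'$ gives

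$$\min(w_{ij},w_{ji})\le\max(w_i,w_j). \tag{9}$$

**Step 2: close pairs are nearly extremal.** We claim that there is $\omega>0$, depending only on $I$, with the following property. If $i\ne j$ and $\|w_i-w_j\|_1\le\omega$, then, after possibly swapping $i$ and $j$,

$$\|w_{ij}-\mathbf 1_{(0,b)}\|_1,\quad\|w_{ji}-b\|_1,\quad\|w_i-b\mathbf 1_{(0,b)}\|_1,\quad\|w_j-b\mathbf 1_{(0,b)}\|_1\ <\ \kappa^2. \tag{10}$$

Suppose not, and take counterexamples with $\omega\to0$, allowing the star, $b$ and $\epsilon$ to vary. By Helly's selection theorem, along a subsequence $b$ converges and the four functions converge almost everywhere and in $L^1$. Write $b$ for the limiting level, $A$ and $B$ for the limits of $w_{ij}$ and $w_{ji}$, and $w$ for the common limit of $w_i$ and $w_j$. By (9), $\min(A,B)\le w$. Hence

$$b^2\le\int A\int B\le\int AB\le\int\min(A,B)\le\int w\le b^2.$$

The second inequality follows from

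$$\int AB-\int A\int B=\tfrac12\iint\big(A(u)-A(u')\big)\big(B(u)-B(u')\big)\,du\,du'\ge0.$$

Equality holds throughout, so $\int A=\int B=b$. If neither $A$ nor $B$ were constant almost everywhere, the last integrand would be positive for $u$ near $0$ and $u'$ near $1$. So one of them is constant, say $B=b$.

Then $bA=\min(A,b)$ forces $A\in\{0,1\}$, so $A=\mathbf 1_{(0,b)}$ and $w=b\mathbf 1_{(0,b)}$. Thus (10) holds far along the subsequence, a contradiction.

**Step 3: five coordinates.** Let $|\cdot|$ denote Lebesgue measure for sets. For nonincreasing $w$, define $\xi(w)=(p,v,z,\sigma,\tau)$ by

$$p=|\{w>b-\kappa\}|-b,\qquad v=w(b-\kappa)-b,\qquad z=|\{u:w(u)>u\}|-b,$$

$$\sigma=|\{w>1-\kappa\}|,\qquad\tau=w(1-\kappa).$$

Put $\rho=\|\xi\|_\infty$. Note that $\sigma,\tau\ge0$. Also, $w\ge b+z$ to the left of $b+z$, and $w\le b+z$ to its right.

Suppose that $\|w-b\mathbf 1_{(0,b)}\|_1<\kappa^2$. Then $\rho<\kappa$. Otherwise $w$ would differ from $b\mathbf 1_{(0,b)}$ by at least $\kappa$ on an interval of length $\kappa$, namely:

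- on $(b-\kappa,b)$ if $\min(p,v,z)\le-\kappa$;
- on $(b,b+\kappa)$ if $\max(p,z,\tau)\ge\kappa$;
- on $(0,\kappa)$ if $\max(v,\sigma)\ge\kappa$.

It follows that $0\le\sigma<b-\kappa<b+z\le b+p<1-\kappa$. On the five successive intervals between these points, $w$ is at least $1-\kappa$, $b+v$, $b+z$, $b-\kappa$ and $\tau$, respectively. Therefore

$$\begin{aligned}\int w&\ge(1-\kappa)\sigma+(b+v)(b-\kappa-\sigma)+(b+z)(z+\kappa)+(b-\kappa)(p-z)+\tau(a-\kappa-p)\\&=b^2+\Lambda-\kappa(\sigma+v+p+\tau-2z)-v\sigma-\tau p+z^2\\&\ge b^2+\Lambda-8\kappa\rho,\end{aligned}$$

where

$$\Lambda=b(p+v)+a(\sigma+\tau)=b(p+a\tau)+b(v+a\sigma)+a^2(\sigma+\tau). \tag{11}$$

If also $\int w\le b^2-\epsilon$, then, since $|\Lambda|\le2\rho$,

$$\Lambda\le8\kappa\rho\qquad\text{and}\qquad\rho\ge\epsilon/3. \tag{12}$$

**Step 4: constraints from the cross terms.** Let $i,j$ satisfy (10). Subscripts denote the coordinates of $w_i$ and $w_j$. By (10) and monotonicity,

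$$w_{ji}(1-\kappa)>b-\kappa,\qquad w_{ij}(b-\kappa)>1-\kappa.$$

Apply (8) with $u=1-\kappa$ and $u'>b+p_j$. Its second alternative fails, because $w_j(u')\le b-\kappa$. Hence $w_{ij}\le\tau_i$ on $(b+p_j,1)$.

Apply (8) with $u'=b-\kappa$ and $u>\sigma_i$. Its first alternative fails, because $w_i(u)\le1-\kappa$. Hence $w_{ji}\le b+v_j$ on $(\sigma_i,1)$.

Both cross integrals are at least $b$, so

$$p_j+a\tau_i\ge p_j\tau_i,\qquad v_j+a\sigma_i\ge v_j\sigma_i. \tag{13}$$

Next let $\bar z=\max(z_i,z_j)$. By (9) and monotonicity, one of $w_{ij}$ and $w_{ji}$ is at most $b+\bar z$ on all of $(b+\bar z,1)$. Suppose that $\bar z<0$. In the first case,

$$b\le\int w_{ij}\le(b+\bar z)+b|\bar z|+|p_j|+\tau_i.$$

In the second case,

$$b\le\int w_{ji}\le\sigma_i+b(b+v_j)+a(b+\bar z).$$

In both cases, and trivially when $\bar z\ge0$,

$$-a\bar z\le\max\big(|p_j|+\tau_i,\ |v_j|+\sigma_i\big). \tag{14}$$

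**Step 5: relative separation.** We show that every pair satisfying (10) has

$$\|\xi(w_i)-\xi(w_j)\|_\infty>\kappa\min(\rho_i,\rho_j). \tag{15}$$

Suppose not, and drop the subscript $j$. Since $\sigma_i,\tau_i<\kappa$, (13) gives

$$p+a\tau\ge-2\kappa\rho,\qquad v+a\sigma\ge-2\kappa\rho.$$

Combining these with (11) and (12) yields

$$a^2(\sigma+\tau)\le12\kappa\rho,\qquad b(p+a\tau)\le10\kappa\rho,\qquad b(v+a\sigma)\le10\kappa\rho.$$

Thus $\sigma,\tau\le12\kappa\rho/\mu^2$ and $|p|,|v|\le14\kappa\rho/\mu^2$. By (14), $-\bar z\le27\kappa\rho/\mu^3$, and so $-z\le28\kappa\rho/\mu^3$. Also $z\le p$ by Step 3.

All five coordinates are therefore at most $28\kappa\rho/\mu^3=\tfrac{28}{30}\rho$ in absolute value. This forces $\rho=0$, contradicting (12).

**Step 6: counting.** Nonincreasing functions from $(0,1)$ to $[0,1]$ form a compact subset of $L^1$. Partition them into finitely many classes of diameter at most $\omega$. The number of classes depends only on $I$.

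Consider a class that contains $w_i$ for at least two indices. The corresponding vectors satisfy $\epsilon/3\le\rho_i\le1$ and are pairwise separated as in (15). A shell $2^{-k-1}<\|\xi\|_\infty\le2^{-k}$ holds at most $\lceil4/\kappa\rceil^5$ of them. At most $1+\log_2(3/\epsilon)$ shells are occupied. Hence $N\le C_I\log(2/\epsilon)$. □

## C PROOF OF THEOREM 2 AND PROPOSITION 1

*Proof of Theorem 2.* Let $\ell=\sqrt\gamma+\epsilon$ and $b=\ell-\epsilon/2$. Then $b$ lies in $I=[\sqrt\gamma,(1+\sqrt\gamma)/2]$. Since $\sqrt\gamma>0.7$,

$$b^2-\epsilon/2\ge\gamma+\epsilon\sqrt\gamma-\epsilon/2\ge\gamma+\zeta.$$

So every $(b,\gamma+\zeta)$-star is a $(b,b^2-\epsilon/2)$-star. By Theorem 3, it has size at most $C_I\log(4/\epsilon)$. Apply Lemma 3 with $\mathcal X_0=\mathcal X$ and the two values of $M$ from Lemma 2. □

*Proof of Proposition 1.* By Lemma 3, it suffices to bound the size of $(\gamma+\epsilon/2,\gamma+\zeta)$-stars. Let $i,j$ be distinct members of such a star.

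(a) Indicators of half-lines are comparable, say $\phi_i\le\phi_j$. Then $P_j\phi_i\le P_j\phi_j\le\gamma+\zeta$, a contradiction. So we may take $N=1$.

(b) Say that $P_j$ stochastically dominates $P_i$. Then $P_j\phi_i\le P_i\phi_i\le\gamma+\zeta$, and again $N=1$.

(c) Both families of laws are separable in Kolmogorov distance. Partition $\mathcal X$ into countably many measurable pieces on which the laws $P_x$ have Kolmogorov diameter at most $\epsilon/3$.

Since $\phi_i$ is a mixture of indicators of half-lines, two laws from one piece satisfy $P_j\phi_i\le P_i\phi_i+\epsilon/3<\gamma+\epsilon/2$. So a star has at most one member in each piece. Let $\mathcal X_0$ be the union of the first $N$ pieces. In Lemma 3, send $n\to\infty$ and then $N\to\infty$. □

## D PROOF OF THEOREM 4 AND PROPOSITION 2

**The construction.** Fix $b\in(0,1)$ and put $a=1-b$. Let $X$ be uniform on $\{1,\dots,D\}$, and let

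$$P_x=b\,\mathrm{Unif}(-x,-x+1)+a\,\mathrm{Unif}(x-1,x).$$

Call these two intervals the lower and upper cells of $x$. Let $L=\mathrm{Unif}(0,1)$, $R=\mathrm{Unif}(2,3)$ and $Q=bL+aR$. These laws are stochastically increasing in the order $L,Q,R$.

The *null* gap outputs $Q$ for every input. For each $x$, define the monotone gap

$$K^x(s,\cdot)=\begin{cases}L,&s\le-x,\\Q,&-x<s\le x-1,\\R,&s>x-1.\end{cases}$$

Under $K^x$, the real law at $x'$ is as follows:

- for $x'<x$, both cells are mapped to $Q$, so the law is $Q$;
- for $x'>x$, the law is $bL+aR=Q$;
- for $x'=x$, the law is $bQ+aR$, so $F_x(2)=b^2$.

In particular, the functions $s\mapsto K^x(s,(-\infty,2])$ give a $(b,b^2)$-star of size $D$. This completes the proof of Theorem 3.

Now suppose that $b^2<\gamma$. Under $K^x$, a valid method has $\hat s(x)\le2$ with probability at most $\beta$. The samples under $K^x$ and under the null can be coupled to agree unless some $X_i$ equals $x$. Therefore

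$$\Pr\nolimits_{\rm null}\big(\hat s(x)\le2\big)\le\beta+n/D\qquad\text{for every }x. \tag{16}$$

*Proof of Theorem 4(a).* Take $b=\ell$. Under the null, $s_\ell(x)=1$ for every $x$. By (16), $\Delta_\ell\ge1-\beta-n/D$. Let $D\to\infty$. □

*Proof of Theorem 4(b).* Take $b=\sqrt\gamma-\epsilon$, and set

$$G=\lfloor ab/(2\epsilon)\rfloor,\qquad W=\lfloor1/(3\delta)\rfloor.$$

For small $\epsilon_\alpha$ we have $1\le G\le W$. Let $D\ge20n$ be a multiple of $GW$. Split $\{1,\dots,D\}$ into $G$ equal consecutive groups, and split each group into $W$ equal consecutive blocks. Independently choose one uniformly random block from each group, and let $B$ be their union.

*Step 1: a gap that raises coverage on $B$.* Let $U(x)$ count the chosen blocks whose left endpoint is at most $x$. Let $U'(x)$ count those whose right endpoint is less than $x$. Then $U-U'=\mathbf 1_B$. Set

$$\phi=b+2\epsilon U(x)/b\ \text{ on the lower cell of }x,\qquad\phi=b-2\epsilon U'(x)/a\ \text{ on the upper cell of }x.$$

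Both counts are nondecreasing in $x$, and $2\epsilon G\le ab$. So $\phi$ extends to a member of $\mathcal M$. The gap $\phi(s)L+(1-\phi(s))R$ is monotone and gives

$$F_x(2)=b+2\epsilon\mathbf 1_B(x).$$

Thus $s_{\sqrt\gamma+\epsilon}(x)\le2$ for all $x\in B$.

*Step 2: this gap is hard to detect.* We use the second-moment method (Ingster & Suslina, 2003). The likelihood ratio of one observation against the null is

$$1+2\epsilon\mathbf 1_B(X)\big(\mathbf 1\{V\le2\}/b-\mathbf 1\{V>2\}/a\big).$$

For two sets that share $k$ blocks, the null expectation of the product of their ratios is $1+4\epsilon^2k/(abGW)$.

Fix $x$, and average the law of the sample over $B$ conditionally on $x\in B$. Two independent draws of $B$ then share $k\sim1+\mathrm{Bin}(G-1,1/W)$ blocks. Put $\theta=4n\epsilon^2/(abGW)$. The $\chi^2$-divergence of this mixture from the null satisfies

$$1+\chi^2\le\mathbb Ee^{\theta k}\le\exp\Big(\theta+\frac GW(e^\theta-1)\Big).$$

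If $\theta\le1/100$, the total variation distance is at most $\tfrac12\sqrt{\chi^2}<0.08$.

*Step 3: conclusion.* Suppose that $\theta\le1/100$. By (16),

$$\Pr\big(\hat s(x)\le2\mid x\in B\big)\le\tfrac13+\tfrac1{20}+0.08<\tfrac12.$$

Each $x$ lies in $B$ with probability $1/W$. Averaging over $x$ and $B$, some choice of $B$ has

$$\Delta_{\sqrt\gamma+\epsilon}\ge\Pr\big(X\in B,\ \hat s(X)>2\big)\ge\frac1{2W}>\delta.$$

Overshoot at most $\delta$ therefore requires $\theta>1/100$. This means $n>abGW/(400\epsilon^2)\ge c_\alpha/(\delta\epsilon^3)$. □

*Proof of Proposition 2.* Let $X$ be uniform on $\{1,\dots,D\}$ and let $P_x=\mathrm{Unif}(x-1,x)$. Compare the gap $g\equiv0$ with $g^x=\mathbf 1_{(x-1,x)}$. Under $g^x$, the threshold $0$ has coverage zero at $x$. The coupling used for (16) gives $\Pr(\hat s(x)\le0)\le\beta+n/D$ under $g\equiv0$. There $s_1\equiv0$, so $\Delta_1\ge1-\beta-n/D$. Let $D\to\infty$. □

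**Remark (Coverage averaged over the calibration set).** The critical level is the same under the classical requirement that $\mathbb E F_x(\hat s(x))\ge1-\alpha$ for every $x$.

For the upper bound, take $\beta\le\alpha$ and run ROOT with $\zeta+\beta/n$ in place of $\zeta$. The averaged coverage is then at least $(\gamma+\beta/n)(1-\beta/n)\ge\gamma$, and Theorem 2 applies with the enlarged tolerance.

For the lower bound, the classical requirement under $K^x$ forces $\Pr(\hat s(x)\le2)\le\alpha/(1-b^2)$. Hence, for $\ell<\sqrt\gamma$, the worst-case overshoot is at least $1-\alpha/(1-\ell^2)>0$ at every sample size.
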